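# TeleMinHash: optimal LogLog-space MinHash from pairwise independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HyperMinHash sketch of Yu and Weber shortens each MinHash bucket to $O(\log\log n+\log\frac1{t\epsilon})$ bits. Its analysis needs a random oracle, its collisions introduce a bias, and its sketches can be combined only by union. We remove all three limitations. Our sketch is built from pairwise independent hash functions, its collision error has mean exactly zero, and it is closed under union, intersection, difference and deletion. To estimate a Jaccard index of at least $t$ within a factor $1\pm\epsilon$, with failure probability $\delta$, it uses
$$O\!\left(\epsilon^{-2}t^{-1}\log(2/t)\log(1/\delta)+\log\log n\right)$$
bits in the worst case, and a shared seed of $O(\log(n/\delta))$ bits. Both bounds are optimal for large $n$, the first even among sketches that have a random oracle and support no operations. We also extend the result to multisets with sublinear frequency weights.

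## 1 Introduction

Analysts who keep only summaries of their data still need to know how the underlying sets overlap. They may ask *"how many of this week's visitors also came last week and have not since closed their accounts?"* or *"how alike are two sequencing runs once known contaminants are removed?"* A summary for such questions must absorb updates, combine with other summaries, and estimate the Jaccard index $J(A,B)=|A\cap B|/|A\cup B|$.

Throughout, keys come from $[n]$, where $n=2^w\ge4$, and logarithms are binary. The target is relative error $\epsilon$ whenever $J\ge t$. In this section we write $k=\epsilon^{-2}t^{-1}$, the order of the number of samples needed.

### 1.1 MinHash and HyperMinHash

MinHash [2] stores $k$ small hash values of $O(\log n)$ bits each. HyperMinHash [1] rounds the minimum in each of $2^p$ buckets to a $q$-bit exponent and an $r$-bit mantissa. Its main theorems bound the number $C$ of accidental matches between disjoint sets, given a random oracle:
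$$\mathbb E C\le 2^p\left(\frac5{2^r}+\frac n{2^{p+2^q+r}}\right),\qquad \operatorname{Var}C\le(\mathbb EC)^2+\mathbb EC .$$
Hence $O(\log\log n+\log\frac1{t\epsilon})$ bits per bucket suffice. The space bound stated in [1] counts $\epsilon^{-2}$ buckets. Relative error needs $k$ of them (see Theorem 9), and we compare with the bound so corrected.

Yu and Weber leave open the removal of the oracle. Their successor SetSketch [3] improves the estimators, but retains ideal hashing and a double logarithmic register in every bucket. One obstacle is that a single minimum can be biased by more than $\epsilon$ unless the hash function is $\Omega(\log\frac1\epsilon)$-wise independent [4].

### 1.2 Count-distinct sketches

With pairwise independence, Bar-Yossef et al. [5] count distinct keys using $O(\log\frac1\epsilon+\log\log n)$ bits per sample. Kane, Nelson and Woodruff [6] reach $O(1)$ bits per sample. Błasiok [7] obtains the optimal dependence on $\delta$, and Karayel [8] makes that result mergeable. These three algorithms invert a balls-and-bins formula, using a degree of independence that grows with $1/\epsilon$. Chen, Indyk and Woodruff [9] extend such inversion to small frequencies in insertion-only streams, using Nisan's generator.

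### 1.3 Jaccard index and set operations

Inclusion–exclusion turns a count-distinct sketch into a Jaccard estimator of size $k/t$. The fingerprints of $b$-bit MinHash [10] are much shorter but cannot be merged. Pagh, Stöckel and Woodruff [11] prove that $\Omega(k)$ bits are necessary.

Thorup [12] shows that bottom-$k$ samples need only pairwise independence, and Theta sketches [13] support intersection and difference. Both store $\Theta(\log n)$ bits per sample. Liu, Nguyen, Singer and Woodruff [14] estimate similarity with an affine hash and $O(1)$ bits per sample, for sets that fill a constant fraction of the universe.

### 1.4 Double logarithmic MinHash without an oracle

For constant failure probability, and up to constant factors, the comparison is as follows.

| Sketch | Bits per set | Hashing | Operations |
|---|---|---|---|
| Bottom-$k$ [12] | $k\log n$ | pairwise | union |
| Theta [13] | $k\log n$ | oracle | all |
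| HyperMinHash [1] | $k(\log\log n+\log\frac1{t\epsilon})$ | oracle | union |
| [8] with inclusion–exclusion | $k/t+\log\log n$ | $\log\frac1{t\epsilon}$-wise | union |
| **TeleMinHash** | $k\log\frac2t+\log\log n$ | pairwise | all |

Our error does not grow with the number of sets or operations. When keys have been removed, $t$ is measured against all the keys that were ever mentioned.

The new ingredient is a telescoping correction for collisions, which gives the sketch its name. It applies to hash prefixes the principle of multilevel Monte Carlo [15] and its unbiased form [16]. Storing exponents relative to a common level comes from [6], and was suggested for this problem in [1]. Choosing that level by a space budget, and sharing it within a two-stage expander walk, are ideas of Karayel [8], who builds on [7].

## 2 Methods

HyperMinHash makes every mantissa long enough that collisions hardly matter. One could use shorter mantissas and subtract the expected effect of collisions. But pairwise independence does not determine that expectation, and after deletions it also depends on the history of the sets. We instead measure the effect on a random subsample.

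Suppose that distinct keys $x\in A$ and $y\in B$ agree in their exponent and their short mantissa, and so produce a false match. Suppose their mantissas continue with $010\cdots$ and $011\cdots$. The prefix $01$ still shows a match, while neither of its two extensions does. If we examine this prefix with probability $1/2$, and subtract 2 when we see the match disappear, the false match is cancelled on average.

A collision survives $j$ further bits with probability at most $2^{-j}$. We examine prefixes at that depth with probability about $2^{-j/2}$. The extra space and the extra variance are then both convergent geometric series, and both involve only pairs of keys.

### 2.1 Implementation details

The parameters are $k\ge1$, $t\in(0,1]$ and $\delta\in(0,\frac12]$. Put
$$p=28+\lceil\log k\rceil,\qquad r=15+\lceil\log\tfrac1t\rceil,$$
$$\gamma=6+\lceil\min(\log\tfrac1\delta,\log w)\rceil,\qquad \kappa=\lceil 4\gamma^{-1}\log\tfrac1\delta\rceil .$$

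#### 2.1.1 Formulas

Let $\Sigma$ be a finite alphabet with $0\in\Sigma$ and $|\Sigma|\ge2$. An *operation* is any map $\circ:\Sigma^2\to\Sigma$ with $0\circ0=0$. A *formula* $F$ is a binary tree with an operation at each internal node and a pair $(x,\sigma)\in[n]\times\Sigma$ at each leaf. Let $K(F)$ be the set of keys in its leaves.

For $v\subseteq[n]$, let $F[v]$ be the value of the tree when each leaf $(x,\sigma)$ is read as $\sigma$ if $x\in v$, and as $0$ otherwise. The value of key $x$ is $F(x)=F[\{x\}]$. Then
$$(F\circ F')[v]=F[v]\circ F'[v],\qquad F[v]=F[v\cap K(F)],\qquad F[\varnothing]=0. \tag{1}$$

Sets are the case $\Sigma=\{0,1\}$. Union, intersection and difference are operations. Insertion and deletion are union and difference with a leaf.

#### 2.1.2 One row

A row uses three independent hash functions, with $O(w)$ seed bits in total.

1. The *exponent* $e(x)$ is the number of leading zeros of a pairwise independent uniform $w$-bit hash of $x$. Thus $\mathbb P(e(x)\ge\ell)=2^{-\ell}$ for $0\le\ell\le w$.

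2. The *mantissa* $\mu(x)$ is $ax\in\mathrm{GF}(2^w)$ followed by $p+r$ zeros. Here $a$ is uniform, except that $0$ is replaced by $1$. So $\mu$ is injective. Two keys agree in their first $i$ mantissa bits with probability at most $2^{-i}$: for $i\le w$, exactly $2^{w-i}-1$ nonzero multipliers cause agreement, and the replaced zero adds at most one more.

3. For a bit string $z$ of length $p+r+j$, where $0\le j\le w$, the *cell* $v=(e,z)$ consists of the keys of exponent $e$ whose mantissa starts with $z$. Its *depth* is $j$, and for $j<w$ its children $v0,v1$ partition it. A nonempty cell has a name of $O(w)$ bits, since the padding may be omitted. A pairwise independent hash of these names *marks* each nonempty cell of depth $j<w$ with probability $\pi_j=2^{-\lfloor j/2\rfloor}$.

The row of $F$ at *level* $\ell$ holds a record
$$(v,\ F[v],\ F[v0],\ F[v1])$$
for every marked cell $v$ that meets $K(F)$ and has exponent at least $\ell$. A record is kept even when its three values are zero.

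The *load* $W_\ell(K)$ is the sum of $1+j+e-\ell$ over these records. It depends on $F$ only through $K=K(F)$. It is nonincreasing in $\ell$ and nondecreasing in $K$. The *cutoff* $c(K)\le w+1$ is the least $\ell\ge0$ with $W_\ell(K)\le2^p$.

#### 2.1.3 TeleMinHash sketch

A *group* has $\gamma$ rows, with cutoffs $c_1,\dots,c_\gamma$. Its *offset* $o(K)$ is the least integer $o\ge0$ with
$$\sum_i(c_i(K)-o)^+\le6\gamma .$$
The group stores its offset, and stores row $i$ at level $\ell_i=\max(o(K),c_i(K))$. The sketch consists of $\kappa$ groups.

A *$\lambda$-walk* is a random walk with a uniform start on a regular undirected graph whose nontrivial normalized eigenvalues have absolute value at most $\lambda$. On bit strings of any even length, powers of the Margulis graph give explicit $\lambda$-walks using $O(\log\frac2\lambda)$ bits per step [17, §8].

Within a group, the row seeds are the vertices of a $2^{-\gamma-7}$-walk. The group seeds are the vertices of a $2^{-\gamma}$-walk.

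#### 2.1.4 Combining sketches

The sketch of a leaf is computed from the definition. The sketch of $F\circ F'$ is computed one group at a time. Whenever a level is set, records of smaller exponent are dropped.

```
function Combine(group of F, group of F', ∘)
    o ← the larger of the two offsets
    for each row i
        ℓ_i ← the larger of the two levels
        apply ∘ cell by cell, reading a missing record as (0,0,0)
        while the load exceeds 2^p:  ℓ_i ← ℓ_i + 1
    while Σ_i max(ℓ_i − o, 0) > 6γ:  o ← o + 1
    for each row i:  ℓ_i ← max(ℓ_i, o)
```

#### 2.1.5 Answering a query

A query consists of formulas $F_1,\dots,F_m$ and a function $g:\Sigma^m\to[-1,1]$ with $g(0,\dots,0)=0$. For a cell $v$, put
$$\varphi(v)=g(F_1[v],\dots,F_m[v]),\qquad D(v)=\varphi(v0)+\varphi(v1)-\varphi(v).$$
Run Combine on the $m$ sketches, keeping their values side by side. A row at level $\ell$ then gives the estimate
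$$\widehat G_\ell=2^\ell\Bigg(\sum_{v\text{ of depth }0}\varphi(v)+\sum_v\frac{D(v)}{\pi_{\operatorname{depth}(v)}}\Bigg), \tag{2}$$
where both sums run over its records. Take the median within each group, and return the median $\widehat G$ of the results.

### 2.2 Proofs

Fix a query that does not depend on the seed.

**Definition 1.** Let $K=\bigcup_iK(F_i)$ and $g_x=g(F_1(x),\dots,F_m(x))$. Put
$$N=|K|,\qquad G=\sum_xg_x,\qquad Q=\sum_xg_x^2,\qquad \Delta=\sqrt{N(Q+tN)/k}.$$

**Definition 2.** For one row and a fixed level $0\le\ell\le w$, let $\nu_\ell=N2^{-\ell}$ be the expected number of sampled keys. Let $S_\ell=\sum_{x:\,e(x)\ge\ell}g_x$ be what a sample without collisions would report. The *collision error* is $C_\ell=2^{-\ell}\widehat G_\ell-S_\ell$.

We have two main theorems.

**Theorem 1.** *For every query, $\mathbb E[C_\ell\mid e,\mu]=0$ and $\operatorname{Var}C_\ell\le14\,\nu_\ell^2\,2^{-p-r}$. In particular, $\operatorname{Var}C_\ell\le14\cdot2^{p-r}$ when $\nu_\ell\le2^p$.*

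**Theorem 2.** *The sketch of $F\circ F'$ can be computed exactly from those of $F$ and $F'$. For every query,*
$$\mathbb P\big(|\widehat G-G|>\Delta\big)\le\delta .$$
*The seed has $O(\log(n/\delta))$ bits, and every sketch occupies*
$$O\big(k\log(|\Sigma|/t)\log(1/\delta)+\log\log n\big)\text{ bits}.$$

At the same sample size, the bounds of [1] allow a collision error of order $2^{p-r}$. Theorem 1 gives its square root. We reach Theorem 2 through the case of a single row.

**Proposition 3.** *Let $\ell^*\le w$ be the least $\ell\ge0$ with $\nu_\ell\le2^{p-13}$. Call a row good if $\ell^*-16<c(K)\le\ell^*$, and $|\widehat G_\ell-G|\le\Delta$ for every $\ell\ge0$ with $\ell^*-16<\ell\le\ell^*$. A row is good with probability at least $1-2^{-7}$. Moreover, for every integer $y\ge0$,*
$$\mathbb P\big(c(K)>\ell^*+y\big)\le2^{-8-y}. \tag{3}$$

Four lemmas are needed.

**Lemma 4.** *Combine returns the sketch of $F\circ F'$.*

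*Proof.* Let $K'=K(F)\cup K(F')$. By (1), the procedure forms the correct records at each level it visits. It remains to check the final levels.

Let $o_0$ be the larger input offset. Cutoffs and offsets are nondecreasing in the key set. So $o(K')\ge o_0$, and the first loop ends with $\ell_i=\max(o_0,c_i(K'))$. For $o\ge o_0$ we then have $(\ell_i-o)^+=(c_i(K')-o)^+$. The search for the offset therefore stops at $o(K')$, and the last line sets the correct levels. ∎

**Lemma 5.** *We have $|D(v)|\le3$, and $D(v)=0$ unless $v$ contains two keys of $K$. If $\xi_v$ indicates that $v$ is marked, then*
$$C_\ell=\sum_v\left(\frac{\xi_v}{\pi_{\operatorname{depth}(v)}}-1\right)D(v),$$
*where $v$ runs over all nonempty cells of depth less than $w$ and exponent at least $\ell$.*

*Proof.* The bound follows from $|g|\le1$. By (1), $\varphi(v)$ depends only on $v\cap K$. It equals $0$ when this set is empty, and $g_x$ when it is $\{x\}$. If $v$ holds at most one key of $K$, then one child has the same value as $v$ and the other has value $0$. So $D(v)=0$.

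Let $T_j$ be the sum of $\varphi$ over the cells of depth $j$ and exponent at least $\ell$. The sum of $D$ over the same cells is $T_{j+1}-T_j$. Since $\mu$ is injective, $T_w=S_\ell$. Thus $S_\ell=T_0+\sum_vD(v)$. Because $\pi_0=1$, the first sum in (2) is $T_0$, and subtracting gives the formula. ∎

**Lemma 6.** *The expected number of pairs of keys of $K$ that share a cell of depth $j$ and exponent at least $\ell$ is at most $\frac12\nu_\ell^2\,2^{-p-r-j}$. Also, $\mathbb EW_\ell(K)\le18N2^{-\ell}$ for all $\ell\ge0$.*

*Proof.* Both keys of a pair have exponent at least $\ell$ with probability at most $4^{-\ell}$. Independently, their mantissa prefixes agree with probability at most $2^{-p-r-j}$. This proves the first claim.

For the second, charge each record to a key in its cell. Marks are independent of $e$ and $\mu$, and $\mathbb E(e(x)-\ell)^+\le2^{-\ell}$. So the expected charge to one key is at most
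$$2^{-\ell}\sum_{j\ge0}\pi_j(j+2)=18\cdot2^{-\ell}.\qquad∎$$

The last lemma is the standard hitting bound for expander walks, in weighted form.

**Lemma 7.** *Let $Z_1,Z_2,\dots$ be a $\lambda$-walk, and let $\psi$ map its vertices to $[0,1]$. For every finite set $I$ of times,*
$$\mathbb E\prod_{i\in I}\psi(Z_i)\le(\mathbb E\psi+\lambda)^{|I|}.$$

*Proof.* Work in $L^2$ of the uniform distribution. Let $P$ be the transition operator and let $R$ be multiplication by $\sqrt\psi$. For $d\ge1$, the operator $P^d$ is within $\lambda$ in norm of the projection onto constants. Hence $\|RP^dR\|\le\mathbb E\psi+\lambda$. For nonempty $I$, the expectation equals $\langle\sqrt\psi,\Pi\sqrt\psi\rangle$, where $\Pi$ is a product of $|I|-1$ such operators. Finally, $\|\sqrt\psi\|^2=\mathbb E\psi$. ∎

*Proof of Theorem 1.* Given $e$ and $\mu$, the terms in Lemma 5 have mean zero and are pairwise independent. A term of depth $j$ has variance at most $9/\pi_j$, and vanishes unless its cell contains a pair of keys of $K$. By Lemma 6,
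$$\operatorname{Var}C_\ell\le\frac92\,\nu_\ell^2\,2^{-p-r}\sum_{j\ge0}\frac{2^{-j}}{\pi_j}=\frac{27}2\,\nu_\ell^2\,2^{-p-r}.\qquad∎$$

*Proof of Proposition 3.* By Lemma 6 and Markov's inequality,
$$\mathbb P(W_{\ell^*+y}>2^p)\le18\cdot2^{-13-y},$$
which gives (3).

The lower bound on the cutoff is automatic if $\ell^*<16$. Otherwise let $\ell=\ell^*-16$, so that $2^{p+2}<\nu_\ell\le2^{p+3}$. By Chebyshev's inequality, more than $2^{p+1}$ keys of $K$ have exponent at least $\ell$, except with probability $4/\nu_\ell\le2^{-10}$. By Lemma 6, fewer than $2^p$ pairs of them share a cell of depth $0$, except with probability $32\cdot2^{-r}\le2^{-10}$. The number of occupied cells is at least the number of keys minus the number of such pairs. So $W_\ell>2^p$, and hence $c(K)>\ell$, except with probability $2^{-9}$.

Now let $\ell\le\ell^*$. The definition of $\ell^*$ gives $2^\ell-1\le2^{14-p}N$. By pairwise independence, $2^\ell S_\ell$ has mean $G$ and variance $(2^\ell-1)Q$. By Theorem 1, $C_\ell$ is uncorrelated with $S_\ell$, and
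$$\mathbb E(\widehat G_\ell-G)^2\le2^{14-p}NQ+14N^22^{-p-r}\le2^{-14}\Delta^2 .$$
So one of the at most 16 relevant levels is inaccurate with probability at most $2^{-10}$. The three failure probabilities sum to less than $2^{-7}$. ∎

*Proof of Theorem 2.* Lemma 4 gives the first claim. It also shows that the query reads row $i$ of a group at level $\max(o(K),c_i(K))$.

Consider one group with a uniform seed. Put $X_i=(c_i(K)-\ell^*)^+$ and $Y_i=\min(X_i,2\gamma)$. We exclude three events.

1. *Some $X_i$ exceeds $2\gamma$.* By (3), this has probability at most $\gamma2^{-8}4^{-\gamma}$.

2. *$\sum_iY_i>6\gamma$.* By (3),
$$\mathbb E2^{Y_i/2}\le1+\sum_{y\ge1}2^{y/2}2^{-7-y}<1.02 .$$
Lemma 7 with $\psi=2^{Y/2-\gamma}$ gives $\mathbb E\prod_i2^{Y_i/2}\le(1.02+2^{-7})^\gamma\le2^\gamma$. By Markov's inequality, the event has probability at most $4^{-\gamma}$.

3. *At least half of the rows are not good.* By Proposition 3, Lemma 7 and a union bound over sets of rows, this has probability at most $2^\gamma(2^{-6})^{\gamma/2}=4^{-\gamma}$.

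Together these events have probability at most $2^{-\gamma}$. Outside them, $\sum_iX_i\le6\gamma$, so $o(K)\le\ell^*$. Every good row is then read at a level in $(\ell^*-16,\ell^*]$. The median of the group is therefore within $\Delta$ of $G$.

Apply Lemma 7 to the outer walk. At least half of the groups fail with probability at most
$$2^\kappa(2^{1-\gamma})^{\kappa/2}\le2^{-\kappa\gamma/4}\le\delta .$$
This proves the error bound. The sizes are computed next. ∎

### 2.3 Space-complexity analysis

Let $b=\lceil\log|\Sigma|\rceil$. Sort the records of a row into $2^p$ buckets by the first $p$ bits of $z$, and write the bucket sizes in unary. For each record, write $e-\ell$ and $j$ in unary, then the remaining $r+j$ bits of $z$, then the three values.

Apart from $2^p$ separators, each record costs $3+(e-\ell)+2j+r+3b$ bits. Both the load and the number of records are at most $2^p$. So a row always fits in $2^p(r+3b+4)$ bits.

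A group adds $O(\log w)$ bits for its offset, and at most $7\gamma$ bits for the differences $\ell_i-o$ in unary. Our parameters satisfy
$$\kappa\gamma=O(\log\tfrac1\delta),\qquad \kappa\log w=O(\log w+\log\tfrac1\delta).$$
This gives the sketch size in Theorem 2. A group seed has $O(w+\gamma^2)=O(w)$ bits, and the outer walk adds $O(\kappa\gamma)$. This gives the seed length.

**Corollary 8.** *Let $0<\epsilon\le1$. Let the sets $A,B$ be built by any insertions, deletions and set operations that mention $N$ distinct keys in all, and suppose $|A\cap B|\ge tN$. With probability $1-\delta$, sketches of*
$$O\!\left(\epsilon^{-2}t^{-1}\log(2/t)\log(1/\delta)+\log\log n\right)$$
*bits give $|A\cap B|$, $|A\cup B|$ and $J(A,B)$ within a factor $1\pm\epsilon$. If only insertions and unions are used, the hypothesis is exactly $J(A,B)\ge t$.*

*Proof.* Use $k=18\epsilon^{-2}t^{-1}$ and $\delta/2$, and take $g$ to be AND and then OR. In both cases $Q=G\ge tN$, so $\Delta\le G\sqrt{2/(kt)}=\epsilon G/3$. Divide the two estimates. ∎

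Neither the weak hashing nor the additional operations cost more than a constant factor.

**Theorem 9.** *Let $\epsilon,\delta\le1/10$ and $t\le1/8$. Let $n\ge c_0\epsilon^{-2}t^{-2}\log(1/\delta)$ for a large absolute constant $c_0$. Suppose $s$-bit summaries of subsets of $[n]$ estimate cardinalities, and Jaccard indices that are at least $t$, each within a factor $1\pm\epsilon$ with probability $1-\delta$. Then, even with unlimited shared randomness,*
$$s=\Omega\!\left(\epsilon^{-2}t^{-1}\log(1/t)\log(1/\delta)+\log\log n\right).$$
*If $s\le\sqrt n$ and all the randomness is a $d$-bit seed, then $d=\Omega(\log(n/\delta))$.*

The first term is proved by testing against independence [18] with a strong data processing inequality, as in [19]. The seed bound adapts a counting argument from [20].

*Proof.* Let $q=\lfloor1/(4t)\rfloor\ge2$, $m=\lceil3q\epsilon^{-2}\ln(2/\delta)\rceil$ and $\rho=10\epsilon/(q-1)$. Draw $X$ uniformly from $[q]^m$. Under the first hypothesis, $Y\in[q]^m$ is uniform and independent of $X$. Under the second, each $Y_i$ independently copies $X_i$ with probability $\rho$, and is otherwise drawn uniformly. Let $A=\{(i,X_i)\}$ and $B=\{(i,Y_i)\}$, in a universe of size $mq\le n$.

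If a fraction $\theta$ of the coordinates agree, then $J=\theta/(2-\theta)$. The mean of $\theta$ is $1/q$ under the first hypothesis and $(1+10\epsilon)/q$ under the second. By the Chernoff bound, $\theta$ is within a factor $1\pm\epsilon$ of its mean with probability $1-\delta$, and then $J\ge t$. Since $1+10\epsilon>\big(\frac{1+\epsilon}{1-\epsilon}\big)^2$, the estimate of $J$ distinguishes the hypotheses with both errors at most $2\delta$.

Let $Z$ be the summary of $A$ together with the shared randomness. The divergence of the second law of $(Z,Y)$ from the first is the mutual information $I(Z;Y)$ under the second. Data processing gives, in nats,
$$I(Z;Y)\ge(1-2\delta)\ln\frac1{2\delta}-\ln2=\Omega(\log\tfrac1\delta).$$

On $[0,q]$ we have $(z-1)^2\le O(q/\ln q)\,(z\ln z-z+1)$. Indeed, the last bracket is $\Omega((z-1)^2)$ for $z\le8$, and at least $\frac12z\ln z$ for $z\ge8$. Let $U$ be uniform on $[q]$. For every law $P$ on $[q]$ it follows that
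$$\mathrm{KL}(\rho P+(1-\rho)U\,\|\,U)\le\rho^2\chi^2(P\|U)\le\eta\,\mathrm{KL}(P\|U),\qquad \eta=O\!\left(\frac{\epsilon^2}{q\ln q}\right).$$
Apply this to the law of $X_i$ given $(Z,X_{<i})$. Since $Y_{<i}$ is obtained from $X_{<i}$ by independent noise,
$$I(Z;Y)=\sum_iI(Z,Y_{<i};Y_i)\le\sum_iI(Z,X_{<i};Y_i)\le\eta\sum_iI(Z,X_{<i};X_i)=\eta I(Z;X)\le\eta s .$$
This proves the first term. For the second, the summary of a set of size $2^i$ identifies $i\in\{0,\dots,w\}$ with probability $1-\delta$. Hence $2^s\ge(1-\delta)w$.

For the seed, choose $2^{\Omega(n)}$ sets whose pairwise Jaccard indices lie in $[\frac14,\frac12]$. Random sets have this property. Fix $\lfloor2\delta2^d\rfloor+1$ seeds. Suppose two of the sets, $A\ne A'$, have equal summaries under all these seeds. The queries $(A,A)$ and $(A',A)$ then receive the same answers on these seeds, and no answer is correct for both. One of them fails with probability more than $\delta$, a contradiction. Thus $(2\delta2^d+1)s=\Omega(n)$, which gives the claim. ∎

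## 3 Results

We now apply Theorem 2 to counts.

With $t=1$, it counts distinct keys in the optimal space of [7, 8], using only pairwise independence within a row. The seed has $O(\log(n/\delta))$ bits, whereas the seed in [8] has an additional $\log^2(1/\epsilon)$ term.

With addition capped at $\tau+1$, it counts the keys that occur exactly $\tau$ times, up to error $\epsilon N$, in $O(\epsilon^{-2}\log(\tau+1)+\log n)$ bits including the seed, for constant $\delta$. This was known for constant $\tau$ [9] and for dense inputs [14].

The theorem also reaches unbounded multiplicities. For multisets with counts $a_x,b_x\le n$, define
$$J_f(a,b)=\frac{\sum_xf(\min(a_x,b_x))}{\sum_xf(\max(a_x,b_x))}.$$
Let $f$ be concave and nondecreasing, with $f(0)=0$ and $f(1)=1$. Assume that, for some fixed $\alpha\in[0,1)$,
$$f(cz)\le c^\alpha f(z)\qquad\text{for all }c,z\ge1 .$$
Examples are $z^\alpha$, $\log(1+z)$, and $\min(z,1)$, which gives the ordinary Jaccard index.

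Occurrences arrive one at a time, and merging the sketches of separate streams adds their counts. Weighted sampling sketches in this model, such as [21], use at least a machine word per sample.

**Theorem 10.** *There is a mergeable sketch of*
$$O_\alpha\!\left(\epsilon^{-2}t^{-1}\log(2/t)\log(1/\delta)+\log(2/\epsilon)\log\log n\right)$$
*bits that estimates any $J_f\ge t$ within a factor $1\pm\epsilon$ with probability $1-\delta$. It uses a shared seed of $O_\alpha(\log\frac n{\epsilon\delta})$ bits, and private coins during insertions.*

Writing $f$ as a mixture of capping functions, and mapping occurrences to random derived keys, follow Cohen [22]. We add a second telescoping sum, this time over the precision of the counts.

*Proof.* Put
$$\beta=\lceil\epsilon^{-1/(1-\alpha)}\rceil,\qquad H=\lceil\log(3\beta/\epsilon^2)\rceil,\qquad M=\lceil2^{H+1}n/\delta\rceil .$$
We first estimate $I=M\sum_xf(\min(a_x,b_x))$, assuming $I\ge tV>0$, where $V=M\sum_xf(\max(a_x,b_x))$. Note that $I\ge M$.

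*Derived keys.* Let $s_T=f(T)-f(T-1)$ for $T\le n$, and $s_{n+1}=0$. By concavity, $\omega_T=T(s_T-s_{T+1})\ge0$. For integers $z\ge0$,
$$f(\min(z,n))=\sum_{T=1}^n\omega_T\min(1,z/T).$$
For each $T$, take $\lfloor M\omega_T\rfloor$ indices $y$ and give them the threshold $T_y=T$. There are at most $Mn$ indices in all. The function $\tilde f(z)=\sum_y\min(1,z/T_y)$ satisfies
$$\tilde f(z)\le Mf(z)\ \text{ for all integers }z\ge0,\qquad \tilde f(z)\ge(1-\epsilon)Mf(z)\ \text{ if also }z\le n. \tag{4}$$

For each occurrence of $x$, each $y$, and each $0\le j\le H$, draw an independent Poisson variable of mean $2^j/T_y$. The total $P_j^a(x,y)$ over the stream of $a$ is Poisson with mean $2^ja_x/T_y$.

We keep $H+1$ TeleMinHash sketches. In sketch $j$, the key $(x,y)$ has the value
$$\big(\min(P_j,2^j),\ \min(P_{j-1},2^{j-1})\big),$$
with the second entry omitted for $j=0$. The operation is capped addition, and leaves of value zero are never submitted. The parameters of sketch $j$ are
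$$k_j=\lceil2^{-(1-\alpha)j/2}\epsilon^{-2}t^{-1}\rceil,\qquad t_j=4^{-j}t,\qquad \delta_j=2^{-j-2}\delta .$$

For each derived key, let $\Phi_j=\min(1,2^{-j}P_j^a,2^{-j}P_j^b)$, and let $\Phi_{-1}=0$. Query sketch $j$ with $g=\Phi_j-\Phi_{j-1}$, and add the answers. Write $N_j,G_j,Q_j$ for the quantities of Definition 1. Then $\sum_jG_j=\sum_{x,y}\Phi_H$.

*Moments.* Let $z_x=\min(a_x,b_x)$ and $\phi=\min(1,z_x/T_y)$. We claim that
$$0\le\mathbb E\Phi_j\le\phi,\qquad \mathbb E(\Phi_j-\phi)^2\le3\cdot2^{-j}\phi . \tag{5}$$
The first statement holds because the mean of a minimum is at most the minimum of the means.

For the second, consider upward deviations first. There are none if $\phi=1$. If $\phi<1$, then $\Phi_j$ is bounded above by a variable of mean $\phi$ and variance $2^{-j}\phi$, so they contribute at most $2^{-j}\phi$. Each of $P_j^a,P_j^b$ stochastically dominates a Poisson variable of mean $2^j\phi$. So downward deviations contribute at most $2\cdot2^{-j}\phi$. This proves (5).

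From (4) and (5), $\mathbb EQ_j\le18\cdot2^{-j}I$. A key is mentioned in sketch $j$ only if one of its Poisson totals is nonzero. Hence
$$\mathbb EN_j\le\sum_x\tilde f\big(3\cdot2^j\max(a_x,b_x)\big)\le3\cdot2^{\alpha j}V .$$

*Bias.* If $\phi\ge1/\beta$, then (5) gives $|\mathbb E\Phi_H-\phi|\le\epsilon\phi$. For a fixed $x$, the values $\phi<1/\beta$ sum to at most
$$\tilde f(\beta z_x)/\beta\le\beta^{\alpha-1}Mf(z_x)\le\epsilon Mf(z_x).$$
Together with (4), this shows that $\mathbb E\sum_jG_j$ is within $3\epsilon I$ of $I$.

*Error.* Each of $N_j$, $Q_j$ and $\sum_jG_j$ is a sum over $(x,y)$ of independent variables in $[0,1]$. Its variance is therefore at most its mean. By Chebyshev's inequality, except with total probability $2^H/M\le\delta/2$,
$$N_j\le6\cdot2^{\alpha j}V\ \text{ and }\ Q_j\le36\cdot2^{-j}I\ \text{ for all }j,\qquad \Big|\sum_jG_j-I\Big|\le4\epsilon I .$$
Fix private coins for which this holds. By Theorem 2, except with probability $\delta/2$, the squared error of every sketch $j$ is at most
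$$N_j(Q_j+t_jN_j)/k_j\le252\cdot2^{-(1-\alpha)j/2}\epsilon^2I^2 .$$
Summing the errors, we have estimated $I$ within $O_\alpha(\epsilon I)$.

Independence between $P^a$ and $P^b$ was not used, so the same argument covers the pairs $(a,a)$ and $(b,b)$. We have $V=I(a,a)+I(b,b)-I(a,b)$, and each term is at most $V$. So $V$ is estimated within $O_\alpha(\epsilon V)$. Rescaling $\epsilon$ and $\delta$ gives the stated accuracy.

*Size.* Sketch $j$ has $\log|\Sigma|=O(1+j)$. Since $H=O_\alpha(\log\frac2\epsilon)$,
$$\sum_{j\le H}k_j(1+j)^2=O_\alpha(\epsilon^{-2}t^{-1}).$$
The derived universe has at most $Mn^2$ keys. Summing the sizes from Theorem 2 gives the claimed bound, with the contribution of $\epsilon$ and $\delta$ to $(H+1)\log\log(Mn^2)$ absorbed by its first term. All $H+1$ sketches can read the same seed, because we combined them only by a union bound. ∎

## 4 Conclusion

Measuring collisions on a random sample of hash prefixes removes the random oracle from LogLog-space MinHash, which answers the question of Yu and Weber. The same device supports every keywise operation, and attains the optimal sketch size and seed length together.

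These results concern space. The constants are large, and we report no experiments. An update in Theorem 2 takes time polynomial in the sketch and seed lengths, whereas HyperMinHash takes constant time. The insertions in Theorem 10, as written, take time polynomial in $n/(\epsilon\delta)$. Faster updates remain open, as does the linear weight $f(z)=z$, for which the second telescoping sum no longer converges geometrically.
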